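# The Root Value of Min/Max Trees in Quantitative Constraint Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative constraint logic programming organizes the parsing of weighted grammars as the search of a min/max tree, and alpha-beta pruning has been proposed for finding the best parse in that tree. Such a search returns the value of the root.

The root value need not be the value of any parse, because it tests the constraints on different branches separately. One might expect it to be at least a cheap upper bound.

We determine its complexity and show that it can be much harder to compute than the best parse. For linear context-free rewriting systems written with word equations, comparing the root value with a threshold is in P, NP or PSPACE, according to whether rules have no, at most one, or arbitrarily many discontinuous daughters. In each case the problem is complete for some fixed grammar with finite min/max trees, and the PSPACE-complete grammar is well-nested of fan-out two. We also treat function-free programs with quantifier-free constraints on string positions and Boolean features, evaluating infinite trees by least fixpoints. With $k\ge1$ position arguments, their root values accept exactly the languages in $\mathrm{DTIME}(2^{O(n^k)})$. For each of these grammars and programs, the value of the best parse is computable in polynomial time.

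## 1 Introduction

A weighted grammar resolves ambiguity by selecting an analysis of greatest weight. Riezler [15] gave weighted constraint logic grammars (CLGs) a formal semantics by combining van Emden's quantitative deduction [3] with the constraint logic programming (CLP) scheme of Höhfeld and Smolka [6]. A clause passes to its head the least weight in its body, multiplied by a factor. One reason for this choice is that the search space becomes a min/max tree, to which alpha-beta pruning applies. The procedure is worked out in [16, Sect. 3.6.2], where the best proof tree is read off from the backed-up values.

Two numbers are involved here, however. The soundness and completeness theorems of [15] concern *proof trees*, whose leaves must be jointly satisfiable. The values backed up in the *min/max tree* only require each leaf to be satisfiable. The root therefore carries the optimum of a relaxed problem, in which sibling constituents need not agree even on where one ends and the next begins.

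This paper asks what the root value can express and how hard it is to compute. The answers are summarized below. In each row the upper bound holds for every fixed grammar or program, and hardness holds for some fixed one. The first three rows use word equations as constraints. The last two use quantifier-free constraints on positions and Boolean features, and describe the class of languages on which the root value is positive.

| Grammar or program | Best proof tree | Root of the min/max tree |
|---|---|---|
| context-free | in P | P-complete |
| at most one discontinuous daughter per rule | in P | NP-complete |
| any linear context-free rewriting system; hardness for well-nested fan-out two | in P | PSPACE-complete |
| function-free, with finite min/max trees | in P | exactly PSPACE |
| function-free, $k\ge1$ position arguments | in P | exactly $\mathrm{DTIME}(2^{O(n^k)})$ |

The grammar results rest on the fact that a single branch of a derivation matches the input against a pattern with wildcards. At a binary rule each daughter loses track of some position in the input. We show that it can recover this position from one that it has kept. Concatenation then acts as a universal quantifier, which can be applied any number of times.

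It is well known that solving subgoals with shared variables independently is unsound [9], and we claim no novelty for that observation. Shared variables are also what distinguishes logic programs from alternating machines in Shapiro's comparison [19]. Loddo and Di Cosmo [11] avoid the difficulty by running alpha-beta on partially ordered answers instead of numbers; see also [12]. The gap between one run on a tree and separate runs on its branches appears in automata theory [10]. We know of no earlier classification of the relaxed value for grammars or logic programs.

Our constructions use three earlier ideas. Following pointers between the two halves of a string goes back to Sudborough's NL-complete linear language [21]. Hardness through subsequence tests goes back to Maier [13]. The use of a set of possible situations as memory comes from Reif's games of incomplete information [14]. Exponential time has previously been captured by extending Datalog with existential rules [5] or higher-order predicates [2]. Here the clauses remain first-order and function-free, and the additional power comes from the way they are evaluated.

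## 2 Quantitative CLP and Min/Max Trees

We recall the notions of [15] for a constraint language that is closed under conjunction and renaming. Satisfiability refers to one given interpretation.

**Definition 1 (program).** A program is a finite set of clauses
$$p(\vec x)\leftarrow_f\phi\ \&\ q_1(\vec x_1)\ \&\ \ldots\ \&\ q_m(\vec x_m),$$
where $\phi$ is a constraint, $m\ge0$, the factor $f\in(0,1]$ is rational, and the arguments of each atom are distinct variables. An omitted factor is 1. A goal has the form $p(\vec x)\,\&\,\psi$ with $\psi$ a constraint.

**Definition 2 (min/max tree).** A max-node labeled $p(\vec x)\,\&\,\psi$ has one min-node below it for each clause defining $p$. The clause is renamed so that its head is $p(\vec x)$ and its other variables are new. It is *applicable* if $\psi\,\&\,\phi$ is satisfiable. Below its min-node there are:

1. a failure node of value 0, if the clause is not applicable;
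2. a success node $\psi\,\&\,\phi$ of value 1, if it is applicable and $m=0$;
3. otherwise, the *daughters* $G_i=q_i(\vec x_i)\,\&\,\psi\,\&\,\phi$ for $1\le i\le m$, which are max-nodes.

We omit the conversion of constraints to solved form, since only their solutions matter.

**Definition 3 (root value).** Put $\mathrm{root}_0(G)=0$ and
$$\mathrm{root}_{h+1}(G)=\max\ \bigl\{f\times\min_i\mathrm{root}_h(G_i)\bigr\},\tag{1}$$
where the maximum ranges over the applicable clauses, $\max\emptyset=0$ and $\min\emptyset=1$. The root value of $G$ is $\mathrm{root}(G)=\sup_h\mathrm{root}_h(G)$.

For a finite tree this is the usual backed-up value. For an infinite tree it is the least solution of the equations between node values.

**Definition 4 (candidate, proof tree).** A *candidate* for $G$ is a finite subtree that contains the root, takes one descendant at each nonterminal max-node and all descendants at each min-node, and has only success nodes as leaves. Its value is the least product of the factors along a branch. Its height is the greatest number of min-nodes on a branch. A *proof tree* is a candidate whose leaves are jointly satisfiable. We write $\mathrm{best}(G)$ for the supremum of the values of proof trees, or 0 if there are none.

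By [15], $\mathrm{best}$ is the quantity that corresponds to the minimal model of the program.

## 3 Root Values

### 3.1 Branchwise Semantics of Min/Max Trees

The *state* of a goal $p(\vec x)\,\&\,\psi$ is the pair $(p,K)$, where $K$ is the set of values that $\vec x$ takes in solutions of $\psi$.

**Lemma 1.**

1. $\mathrm{root}_h(G)$ is the greatest value of a candidate of height at most $h$, or 0 if there is none. Hence $\mathrm{best}(G)\le\mathrm{root}(G)$.
2. The state of $G$ determines the applicable clauses and the states of their daughters.
3. Every candidate can be replaced by one of no smaller value in which no state repeats along a branch.

*Proof.* (1) We use induction on $h$.

*Base:* No candidate has height 0.

*Step:* A candidate of height at most $h+1$ consists of an applicable clause and, for each daughter, a candidate of height at most $h$. These can be chosen independently, and maximizing over each gives (1).

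(2) The renamed clause shares only $\vec x$ with $\psi$. It is therefore applicable iff some solution $\alpha$ of $\phi$ has $\alpha(\vec x)\in K$. The set $K_i$ of the $i$th daughter consists of the values $\alpha(\vec x_i)$ for such $\alpha$.

(3) Suppose that a state repeats. By (2), the clauses used below the lower occurrence also form a candidate at the upper occurrence. This replacement makes the tree smaller. It does not reduce the value, since all factors are at most 1. Repeat it as long as possible. ∎

The next proposition explains why the two values agree in van Emden's variable-free trees, and in programs with at most one body atom per clause, such as the example in [15].

**Proposition 1.** Suppose that at every applicable clause in the tree for $G$, the values of $(\vec x_1,\ldots,\vec x_m)$ in solutions of $\psi\,\&\,\phi$ form the full product $K_1\times\cdots\times K_m$. Then every candidate is a proof tree, and $\mathrm{root}(G)=\mathrm{best}(G)$.

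*Proof.* We use induction on the height of the candidate. The case $m=0$ is immediate. Otherwise let $\alpha_i$ satisfy all leaves below the $i$th daughter. Then $\alpha_i(\vec x_i)\in K_i$, so some solution $\alpha$ of $\psi\,\&\,\phi$ agrees with every $\alpha_i$ on $\vec x_i$. The constraints added below the $i$th daughter mention only $\vec x_i$ and variables new to that subtree. Giving these new variables their values under $\alpha_i$ turns $\alpha$ into a solution of all leaves. ∎

**Example 1.** Consider the grammar
$$S\to_1AB,\qquad S\to_{.5}acb,\qquad A\to_{.9}a,\qquad B\to_{.8}b,$$
where the first rule stands for $S(u)\leftarrow u=xy\ \&\ A(x)\ \&\ B(y)$, and similarly for the others. On input $acb$, the first rule gives a candidate with leaves
$$acb=xy\ \&\ x=a\qquad\text{and}\qquad acb=xy\ \&\ y=b.$$
Each is satisfiable, but their conjunction is not. Thus the root value is $.8$, while the only parse has value $.5$. Following the backed-up values discards that parse.

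### 3.2 Complexity of Root Values for Rewriting Grammars

**Definition 5 (grammar).** A weighted linear context-free rewriting system (cf. [18]), or *grammar*, has rules
$$A(\beta_1,\ldots,\beta_k)\leftarrow_fB_1(\vec x_1)\ \&\ \ldots\ \&\ B_m(\vec x_m).$$
The $\beta_j$ are words of terminals and variables, and each variable occurs exactly once in the head and exactly once in the body. The rule is read as a clause with head $A(u_1,\ldots,u_k)$ and constraint $u_1=\beta_1\,\&\ldots\&\,u_k=\beta_k$, interpreted over $\Sigma^*$.

The arity $k\ge1$ of a predicate is its *fan-out*. An atom of fan-out at least 2 is *discontinuous*. The *degree* of a grammar is the greatest number of discontinuous atoms in a rule body.

The start predicate $S$ has fan-out 1, so grammars of degree 0 amount to context-free grammars. For an input $w$ of length $n$, we write $\mathrm{root}(w)$ and $\mathrm{best}(w)$ for the values of the goal $S(u)\,\&\,u=w$. The *root problem* of a grammar asks, given $w$ and a rational $\theta$, whether $\mathrm{root}(w)\ge\theta$.

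In a solution of a proof tree, all arguments are substrings of $w$. A fixed grammar thus has polynomially many relevant ground clauses, and Knuth's algorithm [8] computes $\mathrm{best}(w)$ in polynomial time.

To describe the min/max tree, we attach a *pattern* to each goal. This is a word made of terminals, wildcards $*$, and one hole $\square_j$ for each argument. The root has pattern $\square_1$. To apply a rule, substitute $\beta_j$ for $\square_j$. To pass to a daughter, turn her variables into holes and all other variables into wildcards. Adjacent wildcards are merged.

A word *matches* a pattern if it results from filling the holes and wildcards with arbitrary words. The constraints on a branch reduce by substitution to one equation $w=\beta$ in which no variable repeats. Hence a rule is applicable iff $w$ matches the resulting pattern. Moreover, the predicate and the pattern of a goal determine its state.

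**Lemma 2.** For every grammar there is a constant $c$ such that $\mathrm{root}(w)=\mathrm{root}_{c(n+1)}(w)$ for all $w$.

*Proof.* Along a branch of a candidate, the number of terminals in the pattern never decreases and is at most $n$. Consider a stretch on which it is constant, and let $k$ be the greatest fan-out. Each pattern on the stretch arises from the first by replacing its at most $k$ holes with words of holes and wildcards. After merging wildcards, these words have length at most $2k+1$. The number of states on the stretch is therefore bounded by a constant $c$. Now apply Lemma 1(3). ∎

**Theorem 1 (upper bounds).** The root problem of every fixed grammar is in PSPACE. It is in NP if the degree is at most 1, and in P if the degree is 0.

*Proof.* Put $H=c(n+1)$. Matched patterns have length $O(n)$, matching takes polynomial time, and a product of at most $H$ factors has $O(n)$ bits. Depth-first evaluation of (1) to depth $H$ therefore uses polynomial space.

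For the other bounds, we first show that polynomially many patterns suffice for goals of fan-out 1. Let $w$ match $\pi\square_1\pi'$. The state depends only on the predicate, on which prefixes of $w$ match $\pi$, and on which suffixes match $\pi'$.

If $\pi$ has no wildcard, it is a prefix of $w$. Otherwise write $\pi=\pi_0*u$, where $u$ has no wildcard and hence is a substring of $w$. Let $u_0$ be the shortest prefix of $w$ matching $\pi_0$. Then $\pi$ and $u_0*u$ are matched by the same prefixes of $w$. Treat $\pi'$ symmetrically. This gives a polynomial-size set of *normal goals*, and normalization takes polynomial time.

Let the degree be at most 1. We fill a table $t(G,h)$ for normal goals $G$ and $h=0,\ldots,H$, starting with $t(G,0)=0$. For each later entry, guess a sequence of at most $h$ rules. The first is applied to $G$, each further rule is applied to the discontinuous daughter of its predecessor, and the last has no such daughter. Evaluate this sequence, giving each daughter of fan-out 1 at depth $j\ge1$ the value $t(G',h-j)$, where $G'$ is her normal form. If the sequence is not applicable, enter 0.

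By induction on $h$ and Lemma 1(1), all guesses give $t(G,h)\le\mathrm{root}_h(G)$, and suitable guesses give equality throughout. This is an NP algorithm. In degree 0 the sequences consist of one rule, so all of them can be tried deterministically. ∎

We now show that the three bounds are attained. All factors will be 1, so the root value is 1 if a candidate exists and 0 otherwise. All reductions are computable in logarithmic space.

A wildcard in the head of a rule abbreviates a new variable $z$ together with a body atom $Z(z)$. Here $Z$ has the rules $Z(\varepsilon)\leftarrow$ and $Z(\sigma z)\leftarrow Z(z)$ for $\sigma\in\Sigma$. Every satisfiable $Z$-goal has a candidate, so we can ignore these daughters. A derivation tree is then a candidate iff $w$ matches the final pattern of each remaining branch.

In each grammar below, every rule adds a terminal, apart from $Z(\varepsilon)\leftarrow$ and possibly a nonrecursive start rule. All their min/max trees are therefore finite.

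#### Degree zero

We reduce from the monotone circuit value problem, which is P-complete [4]. Let the gates be $1,\ldots,m$, with output gate 1. Gate $g$ has a type $\tau_g\in\{\wedge,\vee,\top,\bot\}$. A binary gate has inputs $l(g),r(g)>g$, and for a constant gate we put $l(g)=r(g)=0$. Define
$$\lambda_g=a\,1^g\,b\,1^g\,\tau_g\,1^{l(g)}e,\qquad \rho_g=a\,1^g\,b\,1^g\,\tau_g\,1^{r(g)}e.$$
For a word $u$, let $\bar u$ be its reversal, written in a disjoint barred copy of the alphabet. The input is
$$w=\lambda_1\cdots\lambda_m\ \bar\rho_m\cdots\bar\rho_1.$$
It has the following property.

> (†) Every occurrence of $a1^gb$, or of $b1^g\tau$ with $\tau$ a gate type, lies in an occurrence of $\lambda_g$. Every occurrence of the barred form of one of these words lies in an occurrence of $\bar\rho_g$.

The context-free grammar $\mathcal G_0$ is
$$
\begin{aligned}
S&\to a1b\,C\,\bar b\bar1\bar a\\
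C&\to1C\bar1\ \mid\ {\wedge}LR\bar\wedge\ \mid\ {\vee}L{*}\bar\vee\ \mid\ {\vee}{*}R\bar\vee\ \mid\ \top{*}\bar\top\\
L&\to L'\bar a\qquad\quad L'\to1L'\bar1\ \mid\ e{*}b\,C\,\bar b\\
R&\to aR'\qquad\quad R'\to1R'\bar1\ \mid\ b\,C\,\bar b{*}\bar e.
\end{aligned}
$$
An *entry node* is a $C$-goal introduced by a rule for $S$, $L'$ or $R'$. Its hole stands between $b$ and $\bar b$. It is *at gate $g$* if the hole is immediately preceded by $a1^gb$ or immediately followed by $\bar b\bar1^g\bar a$. The next lemma shows that a known position on one side of the hole restores the position on the other.

**Lemma 3.** Assume (†). In a candidate, an entry node at gate $g$ is followed by exactly $g$ uses of $C\to1C\bar1$, and then by a rule for the type $\tau_g$. An $L$-daughter of that rule leads, through $l(g)$ uses of $L'\to1L'\bar1$, to an entry node at gate $l(g)$. The same holds for $R$ and $r(g)$.

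*Proof.* Suppose that the $C$-loop is used $j$ times and followed by a rule for the type $\tau$. The pattern then contains $a1^gb1^j\tau$ or its barred form. By (†), $j=g$ and $\tau=\tau_g$.

The hole of an $L$-daughter is now immediately preceded by $b1^g\tau_g$. Suppose that the $L'$-loop is used $i$ times. The pattern of the next entry node contains $b1^g\tau_g1^ie$, so $i=l(g)$ by (†). Its hole is immediately followed by $\bar b\bar1^i\bar a$, so it is at gate $l(g)$.

For an $R$-daughter, the corresponding pattern contains $\bar e\bar1^i\bar\tau_g\bar1^g\bar b$. This forces $i=r(g)$, and the new hole is preceded by $a1^ib$. ∎

**Theorem 2 (context-free grammars).** The root problem of $\mathcal G_0$ is P-complete.

*Proof.* An *unfolding* of the circuit is a tree that starts at gate 1, takes both inputs of each $\wedge$-gate and one input of each $\vee$-gate, and has only $\top$-gates as leaves. The circuit is true iff it has an unfolding. There is no rule for $\bot$, so by Lemma 3 every candidate yields an unfolding.

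Conversely, turn an unfolding into a derivation tree using the loop counts of Lemma 3. A branch through gates $1=g_1<\cdots<g_s$ has a final pattern
$$u_1*\cdots*u_s*\bar v_s*\cdots*\bar v_1.\tag{2}$$
Here $u_i$ is $b1^{g_i}\tau_{g_i}$, preceded by $a1^{g_i}$ if the gate is entered through $S$ or $R$, and followed by $1^{l(g_i)}e$ if it is left through $L$. The description of $v_i$ is the same, with $L$ and $R$ exchanged and $r$ in place of $l$.

Thus $u_i$ is a substring of $\lambda_{g_i}$ and $v_i$ is a substring of $\rho_{g_i}$, and for $i=1$ they are prefixes. Hence $w$ matches (2), and the derivation tree is a candidate. Membership in P follows from Theorem 1. ∎

#### Degree one

A second argument lets a branch store an assignment between its two holes. For a consistent conjunction $T$ of literals over $X_1,\ldots,X_m$, and an assignment $\nu\in\{\mathtt t,\mathtt f\}^m$, put
$$\mathrm{code}(T)=T^1\#\cdots T^m\#,\qquad M(\nu)={*}\nu_1{*}\#\cdots{*}\nu_m{*}\#,$$
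where $T^g\in\{\mathtt t,\mathtt f,\mathtt{tf}\}$ lists the values of $X_g$ that $T$ allows. The $m$ signs $\#$ have to be matched in order, which gives:

> (‡) A word whose letters from $\{\mathtt t,\mathtt f,\#\}$ spell $\mathrm{code}(T)$ matches $M(\nu)*$ iff $\nu$ satisfies $T$.

We confine $M(\nu)$ to a block of the input by means of an opening tag $\mathtt p0^j\mathtt q$ and a closing tag $\mathtt r0^j\mathtt s$.

The grammar $\mathcal G_1$ has the following rules, where $\xi\in\{\mathtt t,\mathtt f\}$ and $\sigma$ ranges over all terminals other than $\mathtt c$ and $\mathtt d$:
$$
\begin{array}{ll}
S(xy)\leftarrow V(x,y)&V(1x,\ {*}\xi{*}\#y)\leftarrow V(x,y)\\
V(\mathtt cx,\ y)\leftarrow N(x,y)&N(\sigma x,\ y)\leftarrow N(x,y)\\
N(\mathtt px,\ y\bar a{*})\leftarrow N'(x,y)&N'(0x,\ y\bar1)\leftarrow N'(x,y)\\
N'(\mathtt qx,\ yz\bar b)\leftarrow Y(x,y)\ \&\ D(z)\quad&Y(\sigma x,\ y)\leftarrow Y(x,y)\\
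Y(\mathtt cx,\ y)\leftarrow N(x,y)&Y(\mathtt d,\ *)\leftarrow\\
D(\mathtt rz)\leftarrow D'(z)&D'(0z\bar1)\leftarrow D'(z)\\
D'(\mathtt s{*}\bar e)\leftarrow&
\end{array}
$$

**Theorem 3 (one discontinuous daughter).** The grammar $\mathcal G_1$ has fan-out 2 and degree 1, and its root problem is NP-complete.

*Proof.* Take a formula in conjunctive normal form with $m\ge1$ variables and $s\ge1$ conjuncts. Number its literal occurrences $T_1,\ldots,T_t$ from left to right. Let $W_i$ be the concatenation of the blocks
$$\mathtt p0^j\mathtt q\ \mathrm{code}(T_j)\ \mathtt r0^j\mathtt s$$
for the literals $T_j$ of the $i$th conjunct. With $\eta_j=a1^jb1^je$, the input is
$$w=1^m\ \mathtt cW_1\cdots\mathtt cW_s\ \mathtt d\ (\mathtt{tf}\#)^m\ \bar\eta_t\cdots\bar\eta_1.$$

Consider the branch through the discontinuous goals. The part of its pattern to the left of $\square_1$ never contains a wildcard, so it must be a prefix of $w$. The $V$-loop is therefore used exactly $m$ times, and it leaves some $M(\nu)$ between the holes. The branch then spells out $w$ up to $\mathtt d$. In each $W_i$ it selects exactly one opening tag $\mathtt p0^{j_i}\mathtt q$ by passing through $N'$, and so $j_1<\cdots<j_s$.

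Any $\nu$ and any such selection are possible on this branch. Indeed, its final pattern is
$$1^m\ \mathtt cW_1\cdots\mathtt cW_s\ \mathtt d\ M(\nu)*\bar b\bar1^{j_s}\bar a*\cdots*\bar b\bar1^{j_1}\bar a\,*,$$
which $w$ always matches.

The $i$th selection also creates a $D$-daughter. If she uses the $D'$-loop $h$ times, her final pattern is
$$P_i\ M(\nu)*\mathtt r0^h\mathtt s*\bar e\bar1^h\bar b\bar1^{j_i}\bar a*\cdots*\bar b\bar1^{j_1}\bar a\,*,$$
where $P_i$ is the prefix of $w$ ending with the selected tag. The substring $\bar e\bar1^h\bar b\bar1^{j_i}\bar a$ forces $h=j_i$. Each closing tag occurs only once in $w$. By (‡), $w$ thus matches the pattern iff $h=j_i$ and $\nu$ satisfies $T_{j_i}$.

A candidate therefore exists iff some assignment satisfies a literal of every conjunct. Membership in NP follows from Theorem 1. ∎

#### Degree two

We now combine the two constructions. To obtain $\mathcal G_2$ from $\mathcal G_0$, give $C,L,L',R,R'$ a second argument. Most rules pass it on unchanged; for instance, $C\to1C\bar1$ becomes $C(1x\bar1,y)\leftarrow C(x,y)$. The exceptions are the rules for $S$, $\wedge$, $L$, $R$ and $\top$, which are replaced by
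$$
\begin{aligned}
S(a1b\,x\,\bar b\bar1\bar a\,y{*})&\leftarrow C(x,y)\\
C({\wedge}x_1x_2\bar\wedge,\ y_2y_1)&\leftarrow L(x_1,y_1)\ \&\ R(x_2,y_2)\\
L(x\bar a,\ {*}\mathtt t{*}\#y)&\leftarrow L'(x,y)\\
R(ax,\ {*}\mathtt f{*}\#y)&\leftarrow R'(x,y)\\
C(\top{*}x\mathtt q{*}\bar\top,\ {*}\mathtt ry)&\leftarrow F(x,y)\\
F(x0,\ 0y)&\leftarrow F(x,y)\\
F(\mathtt p,\ \mathtt s)&\leftarrow
\end{aligned}
$$
Only one rule has two discontinuous daughters, and it wraps one around the other. The grammar is thus *well-nested*: the variables of two daughters never cross. Well-nested grammars of fan-out 2 generate the tree-adjoining languages (see [7]).

**Theorem 4 (wrapping).** The grammar $\mathcal G_2$ is well-nested of fan-out 2 and degree 2, and its root problem is PSPACE-complete.

*Proof.* Truth of formulae
$$Q_1X_1\cdots Q_mX_m\ (T_1\vee\cdots\vee T_t),$$
where the $T_j$ are consistent conjunctions of literals, is PSPACE-complete [20]. Form a circuit with gates $1,\ldots,m+1$. For $g\le m$, put $l(g)=r(g)=g+1$, and let $\tau_g$ be $\wedge$ if $Q_g$ is universal and $\vee$ otherwise. Put $\tau_{m+1}=\top$. The input is
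$$w=\lambda_1\cdots\lambda_{m+1}\ B_1\cdots B_t,\qquad
B_j=\mathtt p0^j\mathtt q\ \bar\rho_{m+1}\cdots\bar\rho_1\ \mathrm{code}(T_j)\ \mathtt r0^j\mathtt s.$$

This word satisfies (†). The proof of Lemma 3 uses only (†) and the terminals added around the first hole, so it also applies to $\mathcal G_2$. Every candidate thus consists of an unfolding, with the prescribed loop counts, together with a number $j$ of uses of the $F$-loop at each leaf.

Read the left input of gate $g$ as $X_g=\mathtt t$ and its right input as $X_g=\mathtt f$. The unfoldings are then exactly the strategies of the existential player, and their branches are the resulting assignments. The branch for an assignment $\nu$ has the final pattern
$$u_1*\cdots*u_{m+1}*\mathtt p0^j\mathtt q*\bar v_{m+1}*\cdots*\bar v_1\ M(\nu)*\mathtt r0^j\mathtt s\,*,\tag{3}$$
with $u_g,v_g$ as in (2). The wildcards that wrapping creates in the second argument merge with those displayed.

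We claim that $w$ matches (3) iff $1\le j\le t$ and $\nu$ satisfies $T_j$.

*Only if:* The two tags occur only at the ends of $B_j$. Hence $M(\nu)$ is matched inside $B_j$, and (‡) applies.

*If:* Match each $u_g$ in $\lambda_g$, the tags at the ends of $B_j$, each $\bar v_g$ in the copy of $\bar\rho_g$ within $B_j$, and $M(\nu)$ in $\mathrm{code}(T_j)$.

So a candidate exists iff the existential player has a strategy all of whose outcomes satisfy some $T_j$. Membership in PSPACE follows from Theorem 1. ∎

### 3.3 Expressive Power of Root Values for Function-Free Programs

For programs over string positions we can go beyond completeness and characterize the root values themselves.

**Definition 6 (position program).** An input $w$ is represented by positions $0,\ldots,n+1$ carrying the letters of $\triangleright w\triangleleft$. Variables range over positions or are Boolean *features*. Constraints are arbitrary Boolean combinations of features and of the formulae $x=y$, $x<y$, $y=x+1$ and "$x$ carries $\sigma$". A *position program* is a program over these constraints with a nullary query predicate $s$. Its *width* is the greatest number of position arguments of a predicate.

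We write $\mathrm{root}(w)$ and $\mathrm{best}(w)$ for the values of $s$ in the interpretation given by $w$. Again $\mathrm{best}(w)$ is computable in polynomial time by grounding. At width 1, the language $\{w\mid\mathrm{best}(w)>0\}$ is definable in monadic second-order logic, and hence regular.

We use two theorems of Chandra, Kozen and Stockmeyer [1]. Alternating linear space equals $\mathrm{DTIME}(2^{O(n)})$, and alternating polynomial time equals PSPACE.

**Theorem 5 (expressive power).** Let $k\ge1$ and $\kappa:\Sigma^*\to\mathbb N\cup\{\infty\}$. The following are equivalent.

1. Some position program of width at most $k$, with factors in $\{1,\frac12\}$, has $\mathrm{root}(w)=2^{-\kappa(w)}$ for all $w$.
2. $\kappa$ is computable in time $2^{O(n^k)}$, with finite values written in unary.

In particular, the languages $\{w\mid\mathrm{root}(w)>0\}$ of position programs of width at most $k$ are exactly those in $\mathrm{DTIME}(2^{O(n^k)})$.

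*Proof.* Put $N=(n+2)^k$.

*(1) implies (2):* A predicate has $O(N)$ argument tuples, so there are $2^{O(N)}$ states. By Lemma 1, it suffices to iterate equation (1) on all states for as many rounds as there are states. Finite exponents are bounded by the number of rounds, so they can be written in unary within the time bound.

*(2) implies (1):* Choose $d$ such that $\kappa(w)$ is computed in fewer than $2^{dN}$ steps. Finite values then have $dN$ binary digits. Given $w$ and a number $j$ with this many digits, the equation $\kappa(w)=j$ can be decided in time exponential in the length of $(w,j)$. By [1], it can be decided in alternating space $O(N)$.

Let an alternating machine guess $j$ and then branch universally. One branch verifies $\kappa(w)=j$. The other counts $j$ down to zero and accepts, taking one *marked* transition per decrement. An accepting computation tree exists iff $\kappa(w)$ is finite. In every such tree, the greatest number of marks on a branch is $\kappa(w)$.

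By enlarging the tape alphabet, we may give the machine a single circular tape of $N$ cells. Initially the tape holds $\triangleright w\triangleleft$ followed by blanks, with the head on $\triangleright$. Identify $k$-tuples of positions with $\mathbb Z_N$ in lexicographic order. The relations $\vec x=0$ and $\vec y=\vec x\pm1$ are then expressible by constraints. Tape symbols are coded by tuples $\gamma$ of features.

For each control state $q$ take a predicate $p_q(\vec x,\gamma)$. Consider a configuration with control state $q$, and let $t(i)$ be the symbol $i$ cells to the right of the head. We represent it by the state
$$\bigl(p_q,\ \{(i,t(i))\mid i\in\mathbb Z_N\}\bigr).\tag{4}$$
The first clause is
$$s\leftarrow\mathit{init}(\vec x,\gamma)\ \&\ p_{q_0}(\vec x,\gamma).$$
The constraint $\mathit{init}$ says that $\gamma$ is the letter at $x_k$ if $x_1,\ldots,x_{k-1}$ are all position 0, and is blank otherwise. Its daughter represents the initial configuration.

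For each tape symbol $a$, add
$$\mathit{scan}_a(\vec x,\gamma)\leftarrow\vec x=0\ \&\ \gamma=a.$$
For each transition $\delta$ that writes $b$, moves the head by $\Delta\in\{-1,0,1\}$ and enters $q'$, add
$$\mathit{step}_\delta(\vec x,\gamma)\leftarrow_f\ \vec y=\vec x-\Delta\ \&\ (\vec x=0\to\gamma'=b)\ \&\ (\vec x\ne0\to\gamma'=\gamma)\ \&\ p_{q'}(\vec y,\gamma').$$
Here $f=\frac12$ if $\delta$ is marked, and $f=1$ otherwise. In the remaining clauses, all atoms have the arguments $(\vec x,\gamma)$:

- For existential $q$ and each transition $\delta$ from $q$ on $a$, add $p_q\leftarrow\mathit{scan}_a\ \&\ \mathit{step}_\delta$.
- For universal $q$ and each $a$, add $p_q\leftarrow\mathit{scan}_a\ \&\ \mathit{step}_{\delta_1}\ \&\ldots\&\ \mathit{step}_{\delta_m}$, listing all transitions from $q$ on $a$.
- For accepting $q$, add $p_q\leftarrow$.

Below a goal in state (4), the daughter $\mathit{scan}_a$ succeeds iff $t(0)=a$. This test does not restrict her siblings. By Lemma 1(2), the clause for $\mathit{step}_\delta$ transforms the set in (4) into the set representing the successor configuration. By induction on height, candidates therefore correspond exactly to accepting computation trees. The value of a candidate is $2^{-j}$, where $j$ is the greatest number of marks on a branch. Hence $\mathrm{root}(w)=2^{-\kappa(w)}$.

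Finally, positivity of the root value does not depend on the factors. The last assertion thus follows by taking $\kappa$ with values in $\{0,\infty\}$. ∎

The trees in this simulation may be infinite. If they are required to be finite, the expressive power is again a standard class.

**Theorem 6 (finite trees).** A language is in PSPACE iff it equals $\{w\mid\mathrm{root}(w)>0\}$ for some position program whose min/max tree is finite on every input.

*Proof.* *If:* Let $N'$ be the number of pairs of a predicate and an argument tuple, which is polynomial in $n$. Suppose that a branch contains more than $N'$ satisfiable goals. A solution of the last goal then gives two of them the same predicate and the same argument tuple. Repeating the clauses between these two produces satisfiable branches of every length, contrary to finiteness. So the tree has polynomial depth. States have polynomial size, and depth-first evaluation uses polynomial space.

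*Only if:* By [1], the language is accepted by an alternating machine that halts on every path in fewer than $N=(n+2)^k$ steps, for a suitable $k$. Apply the construction of Theorem 5 to this machine, without marks. Give each predicate other than $s$ a further $k$-tuple $\vec z$, initially 0. Each clause for $\mathit{step}_\delta$ requires $\vec z\ne N-1$ and increments $\vec z$, and all other clauses pass it on unchanged. No accepting computation is lost. Every recursion passes through a clause for some $\mathit{step}_\delta$, so the tree is finite. ∎

## 4 Root Values and Weighted CLGs

Alpha-beta pruning of a finite min/max tree returns its root value. Our lower bounds apply to every procedure that returns this value, whatever move ordering, pruning or tabulation it uses. Unless $\mathrm P=\mathrm{PSPACE}$, no such procedure runs in polynomial time on $\mathcal G_2$, although an ordinary chart parser does. There is a conditional gap even for $\mathcal G_0$. Its best value is a context-free recognition problem and so lies in $\mathrm{NC}^2$ [17], whereas its root value is P-complete.

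For position programs the separation is unconditional. By Theorem 5 and the time hierarchy theorem, for every $d$ there is a program of width 1 whose root value cannot be computed in time $O(2^{dn})$. The proof trees of this program accept a regular language.

The hardness in Theorems 2 and 4 persists on inputs that have no parse at all. We may assume that gate 1 has type $\wedge$, by adding a redundant gate or quantifier. A real parse would then place the final $\bar a$ of the first argument of $L$ directly before the initial $a$ of $R$. The substring $\bar aa$ occurs in neither input.

Nor does the hardness depend on the use of the minimum. The three grammars have only the factor 1, so their root values are unchanged under the product rule that [15] considers for probabilistic grammars.

One cannot recognize in advance the grammars for which the two values agree. Take a context-free grammar with factors 1, start symbol $S$ and language $L$. Add a new start symbol $S'$ with the rules $S'\to S\mid EE$ and $E\to\varepsilon$. Both branches of $S'\to EE$ end in the pattern $*$, so every input has root value 1. The two values therefore agree on all inputs iff $L\cup\{\varepsilon\}=\Sigma^*$, which is undecidable.

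These are worst-case results, and they concern the stated encodings: two programs for the same language may have different root values. They leave the soundness and completeness of proof trees untouched. For the grammars and programs considered here, one can restore agreement by fixing all body arguments before the daughters are searched. Proposition 1 then applies, and tabulating the resulting goals amounts to chart parsing.

## 5 Conclusion

The root of a min/max tree optimizes over derivations whose branches are separately satisfiable. For fixed linear context-free rewriting systems over word equations, the worst-case complexity of this relaxation is P, NP or PSPACE, according to the number of discontinuous daughters allowed in a rule. For position programs of width $k$ it captures $\mathrm{DTIME}(2^{O(n^k)})$, and for position programs with finite trees it captures PSPACE. In all these cases the unrelaxed problem takes polynomial time.

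We have classified families of grammars by their hardest members. A classification of individual grammars remains open.
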